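# False Correlations from Biased Detectors: A Rate–Distortion Formula with Optimal Remainder

Claude

*Autonomous unpublished manuscript*

## Abstract

When a construct $U$ is measured by an automatic detector, its estimated correlation with an outcome $V$ can have the wrong sign. Whitehill and Ramakrishnan computed the probability of this event for a detector whose output is uniform on the sphere of all vectors of a given accuracy. They left biased detectors open. We replace uniformity by exchangeability within $k$ groups of the $n$ participants, which allows discrete, heavy-tailed and group-biased outputs. (1) We show that the uniform model is the most optimistic one: every detector is at least as likely to fail on some outcome. (2) We express the worst-case probability of a false correlation through the rate–distortion function of the detector's outputs, up to a factor $\exp(O(k^{2/3}n^{1/3}))$. The bounds hold for every $n$, with no assumption on the output values. (3) We prove that this remainder is optimal in both $n$ and $k$. (4) For binary classifiers we give the exponent explicitly. The uniform model can overstate it by an arbitrarily large factor.

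## 1 Introduction

Detectors of stress, engagement and emotion now often stand in for questionnaires and human coders. A detector is usually summarized by one number, its correlation $q$ with the ground truth. Whitehill and Ramakrishnan (2019) asked what this number guarantees when the true correlation between $U$ and $V$ is $r$. They modelled the detector's output as a uniform point of $\mathcal T^n$, the sphere of standardized vectors of accuracy $q$. They then showed that the estimated correlation has mean $qr$, and they derived the probability $h(n,q,r)$ that its sign is wrong.

As they point out, real detectors are not uniform on $\mathcal T^n$. Their errors depend on head pose, lighting and training data. Moreover, a classifier with finitely many labels can reach only finitely many points of the sphere.

**Motivating example**: Half of the participants in a study are stressed. A classifier labels exactly 95% of each half correctly, so $q=0.9$, and its mistakes fall at random within each half. Let $r=0.2$. The estimated correlation has mean $qr$, as in the uniform model. That model predicts a false correlation with probability about $e^{-0.098n}$. We will see that for some outcomes the probability is about $e^{-0.028n}$. To reach the same small risk, the study needs roughly 3.5 times as many participants as $h$ suggests.

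**Contributions**: We study the largest probability $H$ of a false correlation over all outcomes with true correlation $r$.

1. We show that $H\ge h$ for every distribution on $\mathcal T^n$, and we identify when bias makes a false correlation certain (Proposition 1).
2. Our main result (Proposition 2) is that, for every detector exchangeable within $k$ groups,
$$\log H=\log \mathrm E\big[e^{-nR}\big]+O\big(k^{2/3}n^{1/3}\big).$$
Here $R$ is the conditional rate–distortion function of the standardized outputs at distortion $1-q^2/(1-r^2)$. The implied constant depends only on that distortion.
3. The remainder is logarithmic for a fixed confusion matrix with bounded standardized outputs (Proposition 3), but it cannot be reduced in general (Proposition 4).
4. We compute $R$ for every binary classifier, including those with group-specific error rates (Proposition 5).

## 2 Related Work

Two correlations among three variables restrict the third (Glass and Collins, 1970; Leung and Lam, 1975). In particular, the sign cannot be wrong if $q^2+r^2>1$. In the remaining range, the closest result to ours is that of Whitehill and Ramakrishnan (2019). Later work on learned proxies has concentrated on describing or correcting their bias (Angelopoulos et al., 2023; Egami and Shin, 2026; Xin et al., 2026). Concentration inequalities for permuted and exchangeable sums (Albert, 2018; Barber, 2024; Lee and Kim, 2026) give upper bounds on the probability we study. They use the range or variance of the outputs, and do not identify the exponent of a given detector.

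The link between balls and rate–distortion functions comes from information theory. For a fixed finite alphabet, the leading term of our formula follows from the method of types and the type covering lemma (Berger, 1971; Csiszár and Körner, 1981), once the problem is restated as in Proposition 1. Logarithmic remainders are known under regularity conditions (Zhang et al., 1997). Ball probabilities for a fixed source on a general alphabet are surveyed by Dembo and Kontoyiannis (2002). Without regularity conditions, Mahmood and Wagner (2022, Eq. 22) bound ball probabilities on finite alphabets with a loss of order $n^{3/8}$ in the exponent, uniformly over bounded distortion measures. We treat only squared error, but our bounds are uniform over all standardized real vectors, whose $n$ entries may all differ. We know of no earlier result with this uniformity and an optimal remainder.

Our proof compares a Gaussian permutation mixture with a product measure. Han and Niles-Weed (2026a,b) and Liang and Han (2025) make such comparisons in $\chi^2$ divergence, whereas we need a pointwise one. Anari et al. (2020) prove related bounds for permanents of low nonnegative rank. We also borrow three ideas: extending Brègman's (1973) inequality by multilinearity (Soules, 2003), moment matching for Gaussian mixtures (Ghosal and van der Vaart, 2001), and drawing a ball's center from a mixture of product measures (Kontoyiannis and Zhang, 2002).

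## 3 Modelling assumptions

**Notation**: Let $n\ge4$. The ground truth $\mathbf u\in\mathbb R^n$ has mean zero and unit length. For such vectors the Pearson correlation $\rho$ is the inner product. The detector returns a random element $\hat{\mathsf u}$ of $\mathcal T^n$, the set of mean-zero unit vectors whose correlation with $\mathbf u$ is $q$. Its standardized output is $\mathsf x=\sqrt n\,\hat{\mathsf u}$. An *outcome* is a fixed mean-zero unit vector $\mathbf v$ with $\rho(\mathbf u,\mathbf v)=r$.

We assume $q,r>0$ and $q^2+r^2<1$. Negative $r$ is handled by negating $\mathbf v$. Logarithms are natural. Define
$$c=\frac{qr}{\sqrt{1-r^2}},\qquad D=1-q^2-c^2=1-\frac{q^2}{1-r^2},\qquad H=\sup_{\mathbf v}\Pr[\rho(\hat{\mathsf u},\mathbf v)\le0].$$
The function $h$ is the measure of a spherical cap. Classically, this is a tail probability of Student's $t$:
$$h=\Pr\Big[t_{n-3}\ge c\sqrt{(n-3)/D}\Big]=e^{-nR_0+O(\log n)},\qquad R_0=\tfrac12\log\frac{1-q^2}{D}.$$

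**Exchangeability**: The participants are divided into $k$ nonempty *strata*, on each of which $\mathbf u$ is constant. These may be the levels of a rating scale, subdivided by demographic group or recording condition. Let $g(i)$ be the stratum of participant $i$, and let $\Gamma$ be the group of permutations that preserve every stratum. A detector is *exchangeable* if its distribution is $\Gamma$-invariant. The uniform distribution on $\mathcal T^n$ is one example.

The *table* of a vector lists the multiset of its values in each stratum. For a classifier, this is the confusion matrix. A detector has a *fixed table* if it is uniform on one $\Gamma$-orbit. Every exchangeable detector is a mixture of such detectors.

**Rate–distortion function**: Given $\mathbf x\in\mathbb R^n$, choose $i$ uniformly and put $X=x_i$ and $G=g(i)$. Define
$$R_{\mathbf x}(d)=\inf\big\{I(X;W\mid G):\ \mathrm E(X-W)^2\le d\big\},$$
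where $I$ is mutual information and $W$ ranges over real random variables jointly distributed with $(X,G)$. This function depends only on the table. It is convex and nonincreasing, and it satisfies the Gaussian upper bound (Berger, 1971)
$$R_{\mathbf x}(d)\le\tfrac12\log^+(s^2/d),\qquad s^2=\mathrm E\,\mathrm{Var}(X\mid G).\tag{1}$$
For $\mathbf x\in\sqrt n\,\mathcal T^n$ we have $s^2\le1-q^2$, so $R_{\mathbf x}(D)\le R_0$.

## 4 Expected correlation and the least favorable outcome

We first restate the problem geometrically. Exchangeability is not needed for parts (1)–(3).

**Proposition 1.** *Let $\hat{\mathsf u}$ have any distribution on $\mathcal T^n$, and let $\eta=\|\mathrm E\hat{\mathsf u}\|$.*

1. *The smallest value of $\mathrm E[\rho(\hat{\mathsf u},\mathbf v)]$ over outcomes is $qr-\sqrt{(\eta^2-q^2)(1-r^2)}$.*
2. *$H=\sup_{\mathbf w\in\mathbb R^n}\Pr[\|\hat{\mathsf u}-\mathbf w\|^2\le D]$.*
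3. *$H\ge h$, with equality for the uniform distribution.*
4. *For a fixed table, $H=1$ if and only if $r^2\le1-q^2/\eta^2$.*

*Proof.* Let $\mathcal L$ be the orthogonal complement of $\mathbf 1$ and $\mathbf u$. The outcomes are the vectors $\mathbf v=r\mathbf u-\sqrt{1-r^2}\,\mathbf s$, where $\mathbf s$ is a unit vector in $\mathcal L$. Thus
$$\rho(\hat{\mathsf u},\mathbf v)=qr-\sqrt{1-r^2}\,\hat{\mathsf u}^\top\mathbf s.\tag{2}$$
The projection of $\mathrm E\hat{\mathsf u}$ onto $\mathcal L$ has length $\sqrt{\eta^2-q^2}$, which gives part 1.

By (2), the correlation is false exactly when $\hat{\mathsf u}^\top\mathbf s\ge c$. This is equivalent to $\|\hat{\mathsf u}-q\mathbf u-c\mathbf s\|^2\le D$. Conversely, write the projection of any $\mathbf w$ onto $\mathcal L$ as $\alpha\mathbf s$ with $\alpha\ge0$. If $\|\hat{\mathsf u}-\mathbf w\|^2\le D$, then projecting onto $\mathcal L$ gives
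$$1-q^2-2\alpha\,\hat{\mathsf u}^\top\mathbf s+\alpha^2\le1-q^2-c^2.$$
Hence $\alpha>0$ and $\hat{\mathsf u}^\top\mathbf s\ge(\alpha^2+c^2)/(2\alpha)\ge c$. This proves part 2.

For part 3, draw $\mathbf s$ uniformly. By rotational symmetry, the event $\hat{\mathsf u}^\top\mathbf s\ge c$ has probability $h$ for each value of $\hat{\mathsf u}$. So some $\mathbf s$ gives probability at least $h$. For a uniform detector, every $\mathbf s$ gives exactly $h$.

For a fixed table, $\|\hat{\mathsf u}-\mathrm E\hat{\mathsf u}\|^2$ is constant and equals $1-\eta^2$. So $1-\eta^2\le D$ implies $H=1$. Conversely, if $H=1$, some ball contains the whole finite orbit, and $1-\eta^2\le\mathrm E\|\hat{\mathsf u}-\mathbf w\|^2\le D$. Rearranging gives part 4. ∎

**Example**: Take three equal strata with ground truth proportional to $(-1,0,1)$. Suppose a fixed-table detector cannot separate the two lower levels, so that its stratum means are proportional to $(-1,-1,2)$. Then $q^2/\eta^2=3/4$. For every $r\le1/2$ and any number of participants, some outcome gives a false correlation with certainty.

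## 5 Probability of false correlations

We now determine $H$. Throughout,
$$\Delta=k^{2/3}n^{1/3}.$$
All remaining propositions are proved in the appendix.

**Proposition 2 (main result).** *There is a constant $C$, depending only on $D$, such that every exchangeable detector satisfies*
$$e^{-C\Delta}\,\mathrm E\big[e^{-nR_{\mathsf x}(D)}\big]\ \le\ H\ \le\ e^{C\Delta}\,\mathrm E\big[e^{-nR_{\mathsf x}(D)}\big].$$
*The lower bound holds for every distribution on $\mathcal T^n$.*

Since $\Delta/n=(k/n)^{2/3}$, this determines $n^{-1}\log H$ up to $o(1)$ whenever the average stratum size grows. The outcome in the definition of $H$ cannot depend on the realized table. The lower bound therefore needs a single outcome that works for the whole mixture of tables.

**Proposition 3.** *For a detector with the fixed table of $\mathbf x\in\sqrt n\,\mathcal T^n$,*
$$-C\log n\ \le\ \log H+nR_{\mathbf x}(D)\ \le\ C\min\{\Delta,\ k\|\mathbf x\|_\infty\log n\},$$
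*where $C$ depends only on $D$.*

**Proposition 4.** *For all $q,r$ as above there are $c_0>0$ and $m_0$ with the following property. If $k$ and $m\ge m_0$ are even and $n=km$, then there are a binary ground truth, $k$ strata of size $m$, and a fixed table for which*
$$\log H+nR_{\mathbf x}(D)\ge c_0\Delta.$$

So $\Delta$ cannot be replaced in Proposition 2 by any quantity of smaller order.

### 5.1 Marginalizing over the accuracy

In practice the realized accuracy $\hat{\mathsf q}=\rho(\hat{\mathsf u},\mathbf u)$ is random. Proposition 2 extends to every exchangeable mean-zero unit vector $\hat{\mathsf u}$ with $\hat{\mathsf q}\le q$. One only replaces $D$ inside the expectations by
$$\hat{\mathsf D}=1-\frac{\max(\hat{\mathsf q},0)^2}{1-r^2}.$$
No particular sampling distribution of $\hat{\mathsf q}$ is assumed. The appendix proves this version.

### 5.2 Case Studies

Write $\mathrm{Ent}(p)=-p\log p-(1-p)\log(1-p)$.

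**Proposition 5.** *Let the standardized output $\mathbf x$ take two values. Suppose stratum $g$ contains a fraction $\omega_g$ of the participants, of whom a fraction $p_g$ receive the higher value. Put $p=\sum_g\omega_gp_g$. Then*
$$R_{\mathbf x}(D)=\sum_g\omega_g\max\{\mathrm{Ent}(p_g)-\mathrm{Ent}(\varepsilon),0\},$$
*where $\varepsilon\in(0,\frac12]$ solves*
$$\sum_g\omega_g\min\{p_g(1-p_g),\,\varepsilon(1-\varepsilon)\}=p(1-p)D.$$
*If there is no solution, then $R_{\mathbf x}(D)=0$.*

Consider two equal classes, each with a fraction $(1-q)/2$ of errors. Propositions 3 and 5 give $H=e^{-nR+O(\log n)}$ with
$$R=\mathrm{Ent}\Big(\frac{1-q}{2}\Big)-\mathrm{Ent}\Big(\frac12-\frac{q}{2\sqrt{1-r^2}}\Big).$$

**Results**: The first two rows below apply this hypothetical classifier to the values of $q$ and $|r|$ in the case studies of Whitehill and Ramakrishnan. The third is our motivating example.

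| $q$ | $r$ | Uniform exponent $R_0$ | Classifier exponent $R$ |
|---|---|---|---|
| 0.50 | 0.37 | 0.027 | 0.022 |
| 0.57 | 0.497 | 0.086 | 0.062 |
| 0.90 | 0.20 | 0.098 | 0.028 |

As $r\to0$, a first-order expansion in $r^2$ gives $R/R_0\to(1-q^2)\operatorname{artanh}(q)/q$. This tends to zero as $q\to1$. For accurate classifiers and weak effects, the uniform model therefore overstates the exponent by an arbitrarily large factor.

## 6 Coverage of a table by balls

Propositions 2 and 3 rest on a geometric statement that holds for any partition into $k$ strata and does not involve $\mathbf u$. Let $\mathcal B=\{\mathbf x\in\mathbb R^n:\|\mathbf x\|^2\le n\}$. For $\pi$ uniform on $\Gamma$, define
$$P_{\mathbf x}(d)=\sup_{\mathbf w}\Pr[\|\pi\mathbf x-\mathbf w\|^2\le nd].$$
The supremum is attained, because the probability takes finitely many values.

**Proposition 6.** *For each $\delta\in(0,1)$ there is $C$ such that the following hold for all $n\ge2$, all partitions, all $\mathbf x\in\mathcal B$ and all $d\ge\delta$.*

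*(a) $P_{\mathbf x}(d)\le e^{-nR_{\mathbf x}(d)+C\Delta}$. If $\|\mathbf x\|_\infty\le B$ with $B\ge1$, then $\Delta$ may be replaced by $kB\log n$.*

*(b) $P_{\mathbf x}(d)\ge n^{-C}e^{-nR_{\mathbf x}(d)}$.*

*(c) There is a random vector $\mathsf w$, whose distribution depends only on $\delta$ and the partition, such that $\Pr[\|\mathbf x-\mathsf w\|^2\le nd]\ge e^{-nR_{\mathbf x}(d)-C\Delta}$.*

**Covering**: At least $1/P_{\mathbf x}(d)$ balls of radius $\sqrt{nd}$ are needed to cover the orbit of $\mathbf x$. By a union bound, $\lceil(1+\log n!)/P_{\mathbf x}(d)\rceil$ random permutations of an optimal ball cover it with positive probability. The covering number is therefore $e^{nR_{\mathbf x}(d)+O(\Delta)}$. This is a type covering lemma for real vectors.

**Ground truth without ties**: Suppose $\hat{\mathsf u}$ is always within distance $\epsilon\le\sqrt D/2$ of a random vector $\mathsf z$, where $\|\mathsf z\|\le1$ and $\mathsf z$ is exchangeable within $k$ bins. Combine Proposition 1(2) with the triangle inequality and Proposition 6 for $\delta=D/4$. This gives the bounds of Proposition 2 with $\sqrt n\,\mathsf z$ in place of $\mathsf x$. The distortion is $(\sqrt D-\epsilon)^2$ in the lower bound and $(\sqrt D+\epsilon)^2$ in the upper bound.

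## 7 Conclusions

A detector's accuracy does not determine the risk of a false correlation, even on the exponential scale. Among detectors of a given accuracy, the uniform one has the smallest worst-case risk. For exchangeable detectors that risk is governed by the rate–distortion function of the table, with a remainder of optimal order $k^{2/3}n^{1/3}$. Validation studies should therefore report the distribution of outputs at each ground-truth level and in each subgroup, in addition to $q$.

**Limitations and future work**: Unlike the exact formula for $h$, our formula has a remainder, and we have not optimized its constant. It does not give useful numerical bounds for very small studies. The quantity $H$ is a worst case, so a particular outcome may be safer. The bounds are informative only when $k$ is small compared with $n$, and we have not treated the regime $D\to0$.

## 8 Appendix

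Constants $C$ depend only on $\delta$ and may change from line to line. Put $\Lambda=2\delta^{-1}\log(2/\delta)>1$. For a tuple $Q=(Q_1,\dots,Q_k)$ of probability measures on $\mathbb R$, define
$$Z_{\mathbf x,Q}(\lambda)=\prod_{i=1}^n\int e^{-\lambda(x_i-z)^2}\,dQ_{g(i)}(z).$$
We use two published inequalities.

- **Brègman (1973).** A square 0/1 matrix with row sums $s_i$ has permanent at most $\prod_i\beta(s_i)$, where $\beta(s)=(s!)^{1/s}$ and $\beta(0)=0$.
- **Berry–Esseen** (the constant follows from van Beek, 1972). Let $\zeta_i$ be independent and centered, with total variance $\sigma^2>0$. The distribution function of $\sum_i\zeta_i/\sigma$ differs from the standard normal one, $\Phi$, by at most $\sum_i\mathrm E|\zeta_i|^3/\sigma^3$.

### 8.1 Three lemmas

The first lemma is the standard dual description of the rate–distortion function (Berger, 1971).

**Lemma 1.** *Let $\mathbf x\in\mathcal B$ and $d\ge\delta$.*

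*(i) If $-\lambda$ is a subgradient of $R_{\mathbf x}$ at $d$, then $0\le\lambda\le\Lambda/2$, and $e^{\lambda nd}Z_{\mathbf x,Q}(\lambda)\le e^{-nR_{\mathbf x}(d)}$ for every $Q$.*

*(ii) Some $Q$ satisfies $e^{\lambda nd}Z_{\mathbf x,Q}(\lambda)\ge e^{-nR_{\mathbf x}(d)-1}$ for all $\lambda\ge0$.*

*Proof.* Convexity and (1) give $\lambda\le2R_{\mathbf x}(d/2)/d\le\Lambda/2$. The Gibbs variational principle, applied to each factor, gives
$$-\tfrac1n\log Z_{\mathbf x,Q}(\lambda)=\min_W\Big\{I(X;W\mid G)+\mathrm E\,\mathrm{KL}(P_{W\mid G}\,\|\,Q_G)+\lambda\,\mathrm E(X-W)^2\Big\}.$$
By the subgradient inequality, the right side is at least $R_{\mathbf x}(d)+\lambda d$. This proves (i). For (ii), take $W$ with distortion at most $d$ and information at most $R_{\mathbf x}(d)+1/n$. Let $Q_g$ be its distribution given $G=g$. ∎

The second lemma reverses the Chernoff bound. It needs no lower bound on any variance.

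**Lemma 2.** *Let $\mathbf x\in\mathcal B$, $d\ge\delta$ and $K\ge0$. Suppose that*
$$e^{\lambda nd}Z_{\mathbf x,Q}(\lambda)\ge e^{-nR_{\mathbf x}(d)-K}\quad\text{for all }\lambda\in[0,\Lambda].$$
*Let $\tilde Q_g=(1-\frac1n)Q_g+\frac1n\mathrm{Unif}[-\sqrt n,\sqrt n]$, and let $\mathsf w$ have independent coordinates $\mathsf w_i\sim\tilde Q_{g(i)}$. Then, with $T=C(K+\log n)$,*
$$\Pr[\|\mathbf x-\mathsf w\|^2\le nd+T]\ge e^{-nR_{\mathbf x}(d)-T}.$$

*Proof.* Write $S=\|\mathbf x-\mathsf w\|^2$, $Z=Z_{\mathbf x,\tilde Q}$ and $R=R_{\mathbf x}(d)$. For $0<\lambda\le\Lambda$, let $\Pr_\lambda$ be the tilted measure with density $e^{-\lambda S}/Z(\lambda)$. Put $\mu(\lambda)=\mathrm E_\lambda S$.

*Step 1: a short window has mass at least $1/n$.* Since $|x_i|\le\sqrt n$, the uniform component makes each factor of $Z(\lambda)$ at least $e^{-\Lambda}/(2n^{3/2})\ge n^{-C_0}$, where $C_0$ depends only on $\delta$. Under $\Pr_\lambda$ the variables $\xi_i=\lambda(x_i-\mathsf w_i)^2$ are independent, and $\Pr_\lambda[\xi_i>t]\le n^{C_0}e^{-t}$.

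Replace each $\xi_i$ by $\min(\xi_i,L)$, where $L=(C_0+5)\log n$. This changes the sum with probability at most $n^{-4}$, and changes its mean by at most $n^{-4}$. Let $Y$ be the centered truncated sum, with variance $\sigma^2\le nL^2$.

If $\sigma\le5L$, Chebyshev's inequality gives $\Pr_\lambda[|Y|\le10L]\ge3/4$. Otherwise put $z=L/\sigma<1/5$. By concavity, $2\Phi(t)-1\ge0.47t$ on $[0,2]$. Berry–Esseen then gives
$$\Pr\nolimits_\lambda[|Y|\le10L]\ge2\Phi(10z)-1-2z\ge z\ge n^{-1/2}.$$
In both cases, with $b=11L$,
$$\Pr\nolimits_\lambda\big[\lambda|S-\mu(\lambda)|\le b\big]\ge n^{-1/2}-n^{-4}\ge1/n.\tag{3}$$

*Step 2: choosing the tilt.* The function $F(\lambda)=-\log Z(\lambda)-\lambda nd$ is concave, with derivative $\mu(\lambda)-nd$. Since $Z\ge Z_{\mathbf x,Q}/4$, we have $F\le nR+K'$ on $[0,\Lambda]$, where $K'=K+\log4$. By Lemma 1(i), $F\ge nR$ at some point of $[0,\Lambda/2]$. Concavity therefore gives $\mu(\Lambda)\le nd+2K'/\Lambda$.

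Put $T_0=(2K'+b)/\Lambda$. The function $\mu(\lambda)+b/\lambda$ is continuous, tends to infinity as $\lambda\to0$, and is at most $nd+T_0$ at $\Lambda$. Choose $\lambda\in(0,\Lambda]$ at which it equals $nd+T_0$. On the event in (3),
$$nd+T_0-2b/\lambda\le S\le nd+T_0.$$
Undoing the tilt gives
$$\Pr[S\le nd+T_0]\ge Z(\lambda)e^{\lambda nd-2b}/n\ge e^{-nR-K'-2b-\log n}.$$
Both $T_0$ and $K'+2b+\log n$ are at most $C(K+\log n)$. ∎

The third lemma is the main step. It dominates every Gaussian permutation mixture by a product measure taken from a small family. For $j\in\mathbb Z$, let $N_{gj}$ count the indices $i$ in stratum $g$ with $w_i\in I_j=[j-\frac12,j+\frac12)$. Put
$$J(\mathbf w)=\sum_{g,j:\,N_{gj}>0}\log(eN_{gj}).$$

**Lemma 3.** *There is a family $\mathcal Q$ of at most $e^{C\Delta}$ tuples with the following property. Every $\mathbf w\in\mathcal B$ satisfies $J(\mathbf w)\le C\Delta$ and has some $Q\in\mathcal Q$ such that*
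$$\mathrm E_\pi e^{-\lambda\|\pi\mathbf x-\mathbf w\|^2}\le e^{CJ(\mathbf w)}Z_{\mathbf x,Q}(\lambda)\qquad\text{for all }\mathbf x\in\mathbb R^n,\ \lambda\in[0,\Lambda].$$

*Proof.* Let $\kappa(t)=e^{-\lambda t^2}$ and $M_j(x)=e^{2\Lambda}[\kappa(x-j-1)+\kappa(x-j+1)]$. For real $x$ and complex $z$ with $|z-j|\le1$,
$$|\kappa(x-z)|\le e^{-\lambda(x-j)^2+2\lambda|x-j|+\lambda}=e^{2\lambda}\kappa(|x-j|-1)\le M_j(x).\tag{4}$$

*Step 1: a permanent bound.* The expectation factors over the strata. Fix one of size $m$ and drop its index $g$. Sums over $j$ in Steps 1 and 2 run over occupied cells. The stratum's factor is $\operatorname{per}(A)/m!$, where $A_{il}=\kappa(x_i-w_l)$.

Write each row as an integral of 0/1 rows:
$$A_{il}=\sum_j\int_0^\infty\mathbf 1[w_l\in I_j,\ A_{il}>t]\,dt.$$
Let $s_{ij}(t)\le N_j$ be the number of ones in the row indexed by $(i,j,t)$. By (4), it vanishes for $t\ge M_j(x_i)$. Multilinearity and Brègman's inequality give
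$$\operatorname{per}(A)\le\prod_i\sum_j\int_0^\infty\beta(s_{ij}(t))\,dt.$$
For $s\ge1$ we have $s!\le es(s/e)^s$. Since $e^y\le1+2y$ on $[0,1]$, it follows that $e\beta(s)\le s+2\log(es)$. Using $m!\ge(m/e)^m$, we obtain
$$\frac{\operatorname{per}(A)}{m!}\le\prod_i\frac1m\Big[\sum_l\kappa(x_i-w_l)+2\sum_j\log(eN_j)M_j(x_i)\Big].\tag{5}$$

*Step 2: moment matching.* The *signature* of $\mathbf w$ records, for each stratum and each occupied cell, the count $N_j$ and the integers
$$\Big\lfloor\sum_{l:\,w_l\in I_j}(w_l-j)^p\Big\rfloor,\qquad1\le p\le p_j=\lceil\log_2N_j\rceil.$$
Choose one representative $\mathbf w'$ of each signature that occurs in $\mathcal B$.

By (4) and Cauchy's estimate, every Taylor coefficient of $z\mapsto\kappa(x-z)$ at $j$ has modulus at most $M_j(x)$. Let $\mathbf w$ and $\mathbf w'$ have the same signature. Their sums of $\kappa(x-\cdot)$ over cell $j$ then differ by at most
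$$M_j(x)\Big(p_j+2N_j\sum_{p>p_j}2^{-p}\Big)\le(p_j+2)M_j(x)\le3\log(eN_j)M_j(x).$$
Hence the $i$th factor in (5) is at most $\int\kappa(x_i-z)\,d\nu(z)$, where
$$\nu=\frac1m\Big[\sum_l\delta_{w'_l}+5e^{2\Lambda}\sum_j\log(eN_j)(\delta_{j-1}+\delta_{j+1})\Big]$$
and $\delta_z$ is the unit mass at $z$. This measure does not depend on $\mathbf x$ or $\lambda$, and
$$\nu(\mathbb R)^m\le\exp\Big(10e^{2\Lambda}\sum_j\log(eN_j)\Big).$$
Let $Q_g=\nu/\nu(\mathbb R)$. Multiplying over the strata gives the stated inequality, with one tuple per signature.

*Step 3: counting signatures.* In a cell with $N\ge1$ points, each recorded integer has at most $3N$ possible values. Choose an absolute constant $A_0$ such that $\lceil\log_2N\rceil\log(3N)$ and $\log(eN)$ are both at most $A_0N^{1/4}$. Then $|\mathcal Q|$ and $e^{J(\mathbf w)}$ are both at most
$$\Sigma=\sum_{(N_{gj})}\exp\Big(A_0\sum_{g,j}N_{gj}^{1/4}\Big),$$
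where the outer sum is over the count arrays that occur in $\mathcal B$.

If $w_i\in I_j$, then $|j|\le2|w_i|$. So every such array satisfies $\sum_{g,j}(1+j^2)N_{gj}\le5n$. Consequently, for $0<\tau\le1$,
$$\log\Sigma\le5\tau n+k\sum_{j\in\mathbb Z}\psi\big(\tau(1+j^2)\big),\qquad\psi(\theta)=\log\sum_{N\ge0}e^{A_0N^{1/4}-\theta N}.$$
The function $\psi$ is decreasing. For $\theta\le1$, the inequality $A_0N^{1/4}\le\theta N/2+C\theta^{-1/3}$ gives $\psi(\theta)\le C\theta^{-1/3}$. For $\theta\ge1$, the inequality $\log(1+y)\le y$ gives $\psi(\theta)\le Ce^{-\theta}$. Therefore
$$\sum_j\psi\big(\tau(1+j^2)\big)\le\psi(\tau)+2\tau^{-1/2}\int_0^\infty\psi(s^2)\,ds\le C\tau^{-1/2}.$$
Taking $\tau=(k/n)^{2/3}$ gives $\log\Sigma\le C\Delta$. ∎

### 8.2 Proof of Proposition 6

The orbit of $\mathbf x$ lies in the convex set $\mathcal B$. Projecting a center onto $\mathcal B$ does not increase its distance to any point of the orbit. So there is an optimal center $\mathbf w\in\mathcal B$. By Markov's inequality and Lemma 3, some $Q\in\mathcal Q$ satisfies
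$$P_{\mathbf x}(d)\le e^{CJ(\mathbf w)}e^{\lambda nd}Z_{\mathbf x,Q}(\lambda)\qquad\text{for all }\lambda\in[0,\Lambda].\tag{6}$$

*Part (a).* Combine (6) with Lemma 1(i) and $J(\mathbf w)\le C\Delta$. If $\|\mathbf x\|_\infty\le B$, project onto $\mathcal B\cap[-B,B]^n$ instead. Each stratum then occupies at most $2B+3$ cells, so $J(\mathbf w)\le k(2B+3)\log(en)$.

*Removing the slack in Lemma 2.* For (b) and (c) we use the lemmas with $\delta/2$ in place of $\delta$. Given $K$, let $T$ be as in Lemma 2.

If $T\le n\delta/2$, put $d'=d-T/n\ge\delta/2$. The slope bound in Lemma 1 gives $nR_{\mathbf x}(d')\le nR_{\mathbf x}(d)+CT$. So any $Q$ that meets the hypothesis of Lemma 2 at $d'$ yields
$$\Pr[\|\mathbf x-\mathsf w\|^2\le nd]\ge e^{-nR_{\mathbf x}(d)-CT}.\tag{7}$$
If $T>n\delta/2$, take $\mathsf w$ uniform on $2\mathcal B$ instead. The probability is then at least $(\sqrt\delta/2)^n\ge e^{-CT}$, so (7) holds for all $\mathbf x$ and $d$.

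*Part (b).* By Lemma 1(ii) we may take $K=1$, so (7) holds with $T\le C\log n$. In either case above, the distribution of $\mathsf w$ is $\Gamma$-invariant. Hence the left side of (7) equals $\Pr[\|\pi\mathbf x-\mathsf w\|^2\le nd]$, which is at most $P_{\mathbf x}(d)$.

*Part (c).* Apply (b) and (6) at any $d'\ge\delta/2$, and note that $\log n\le3\Delta$. This shows that some $Q\in\mathcal Q$ meets the hypothesis of Lemma 2 at $d'$ with $K=C\Delta$. The corresponding $T\le C\Delta$ does not depend on $\mathbf x$ or $d$.

If $T>n\delta/2$, use the uniform distribution on $2\mathcal B$. Otherwise choose $Q$ uniformly from $\mathcal Q$, and then draw $\mathsf w$ as in Lemma 2. For each $\mathbf x$ and $d$, a suitable $Q$ is chosen with probability at least $e^{-C\Delta}$. Now apply (7). ∎

### 8.3 Proof of Propositions 2 and 3

Take $\delta=D$. Proposition 3 follows from Proposition 1(2) and Proposition 6(a,b), since a standardized vector has $\|\mathbf x\|_\infty\ge1$.

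We prove Proposition 2 in the form given in Section 5.1. Note that $\hat{\mathsf D}\ge D$.

For the upper bound, fix $\mathbf v$ and condition on the table, which determines $\hat{\mathsf q}$. If $\hat{\mathsf q}>0$, Propositions 1(2) and 6(a) bound the conditional probability by $e^{-nR_{\mathsf x}(\hat{\mathsf D})+C\Delta}$. If $\hat{\mathsf q}\le0$, this bound is trivial, because $R_{\mathsf x}(1)=0$. Average over the tables and take the supremum over $\mathbf v$.

For the lower bound, draw $\mathsf w$ from Proposition 6(c), independently of the detector. Let $\mathsf s$ be the direction of its projection onto $\mathcal L$, chosen arbitrarily if that projection is zero. Using an independent fair sign, form the random outcome $r\mathbf u\pm\sqrt{1-r^2}\,\mathsf s$.

Condition on $\hat{\mathsf u}$. If $\hat{\mathsf q}>0$, the proof of Proposition 1(2) shows that the correlation is false whenever the sign is negative and $\|\mathsf x-\mathsf w\|^2\le n\hat{\mathsf D}$. If $\hat{\mathsf q}\le0$, then by (2) at least one of the two signs gives a false correlation. In both cases the conditional probability is at least $\frac12e^{-nR_{\mathsf x}(\hat{\mathsf D})-C\Delta}$. The random outcome is independent of $\hat{\mathsf u}$, so $H$ is at least the expectation of this quantity. Exchangeability was not used. ∎

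### 8.4 Proof of Proposition 4

The construction has about $m^{1/3}$ isolated outputs in each stratum. The rate–distortion function overcharges for each of them by a constant. Below, $m$ is large in terms of $q$ and $r$ only.

*Construction.* Let $\mathbf u$ equal $n^{-1/2}$ on half of the strata and $-n^{-1/2}$ on the rest. Define $\gamma>0$ by $400\gamma^3=c^2$, and put $t=\lfloor\gamma m^{1/3}\rfloor$ and $\ell=2t$. In each stratum, give $\mathbf y$ the following entries:

- $\ell$ *outliers* $\pm5(t+j)$, for $1\le j\le t$;
- $m-\ell$ *bulk* entries, half equal to $a$ and half equal to $-a$.

Choose $a>0$ so that the squares in each stratum sum to $m(1-q^2)$. The outliers contribute at most $200t^3\le mc^2/2$. Hence, for large $m$,
$$D\le d':=\frac{mD}{m-\ell}<a^2\le1.$$
The vector $\mathbf x=q\sqrt n\,\mathbf u+\mathbf y$ lies in $\sqrt n\,\mathcal T^n$. Shifting a stratum by a constant changes neither $R$ nor $P$. So $R_{\mathbf x}=R_{\mathbf y}$ and $H=P_{\mathbf y}(D)$.

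Let $\mathbf y'$ consist of the $n'=k(m-\ell)$ bulk entries, and note that $n'd'=nD$. The computation in Section 8.5 with all $p_g=1/2$, rescaled by $a$, gives
$$R':=R_{\mathbf y'}(d')=\sum_{l\ge1}\frac{(1-d'/a^2)^l}{2l(2l-1)}.$$
Its derivative in $d'$ is $-\lambda$, where $\lambda\ge1/(2a^2)\ge1/2$.

*A lower bound on $H$.* Take the center that agrees with $\mathbf y$ at the outliers and is optimal for $\mathbf y'$ elsewhere. A uniform $\pi\in\Gamma$ fixes every outlier position with probability at least $m^{-k\ell}$. Given this, it permutes the bulk uniformly within strata. By Proposition 6(b),
$$H\ge m^{-k\ell}n^{-C}e^{-n'R'}.\tag{8}$$

*A lower bound on $R_{\mathbf y}(D)$.* Put $\chi=R'+\lambda d'$. Apply Lemma 1(i) to $\mathbf y'$, with every $Q_g$ uniform on $\{z,-z\}$. This gives
$$\tfrac12e^{\chi}\big(e^{-\lambda(a-z)^2}+e^{-\lambda(a+z)^2}\big)\le1\qquad\text{for all }z.\tag{9}$$
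Taking $z=a$ shows that $e^\chi\le2$.

Give weight $\alpha_i=e^\chi/(m-\ell)$ to each bulk entry and $\alpha_i=1/2$ to each outlier. We claim that, within a stratum,
$$\sum_i\alpha_ie^{-\lambda(y_i-z)^2}\le1+1/m\qquad\text{for all }z.\tag{10}$$
If $|z|\le3t$, the bulk contributes at most 1 by (9), and the outliers contribute at most $te^{-2t^2}\le1/m$. If $|z|>3t$, the bulk contributes at most $2e^{-(3t-1)^2/2}\le1/4$. The outliers are distinct multiples of 5, so they contribute at most $\frac12+\sum_{j\ge1}e^{-(5j-5/2)^2/2}<3/4$. This proves (10).

Integrate (10) against any $Q_g$ and apply the arithmetic–geometric mean inequality. The stratum's factor in $Z_{\mathbf y,Q}(\lambda)$ is at most
$$\frac{e\,m^{-m}}{\prod_i\alpha_i}=e\,m^{-\ell}\Big(1-\frac\ell m\Big)^{m-\ell}2^\ell e^{-(m-\ell)\chi}\le e^2m^{-\ell}(2/e)^\ell e^{-(m-\ell)\chi},$$
where we used $\ell^2\le m$. Lemma 1(ii) now gives
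$$e^{-nR_{\mathbf y}(D)-1}\le\big[e^2m^{-\ell}(2/e)^\ell\big]^ke^{-n'R'}.$$
Comparing this with (8),
$$\log H+nR_{\mathbf x}(D)\ge k\big(\ell\log(e/2)-2\big)-C\log n-1.$$
For large $m$ we have $\ell\ge\gamma m^{1/3}$ and $\log n\le k\log m$. The right side is therefore at least $c_0km^{1/3}=c_0\Delta$. ∎

### 8.5 Proof of Proposition 5

Write $X=(Y-p)/\sqrt{p(1-p)}$ with $Y\in\{0,1\}$. Define $\varphi$ on $[0,\frac14]$ by $\varphi(\theta(1-\theta))=\mathrm{Ent}(\theta)$. The series
$$\varphi(s)=\log2-\sum_{l\ge1}\frac{(1-4s)^l}{2l(2l-1)}$$
shows that $\varphi$ is increasing and concave.

For an admissible $W$, let $\Theta=\Pr[Y=1\mid W,G]$ and $d_g=\mathrm E[\Theta(1-\Theta)\mid G=g]$. The conditional mean minimizes squared error, so
$$0\le d_g\le p_g(1-p_g),\qquad\sum_g\omega_gd_g\le p(1-p)D.\tag{11}$$
By Jensen's inequality,
$$I(X;W\mid G)\ge\sum_g\omega_g\big[\mathrm{Ent}(p_g)-\varphi(d_g)\big].$$

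Every choice of $(d_g)$ satisfying (11) is attained with equality. Indeed, $p_g$ lies between the two roots of $\theta(1-\theta)=d_g$. In stratum $g$, let $\Theta$ take those values with mean $p_g$. Draw $Y$ as Bernoulli$(\Theta)$, and put $W=(\Theta-p)/\sqrt{p(1-p)}$.

It remains to maximize $\sum_g\omega_g\varphi(d_g)$ subject to (11). Since $\varphi$ is increasing and concave, the optimum raises all $d_g$ to a common level $\varepsilon(1-\varepsilon)$, with each one stopping at its cap $p_g(1-p_g)$. If every cap is reached, the information is zero. This is the stated formula. ∎

## References

- Albert, M. (2018). Concentration inequalities for randomly permuted sums. arXiv:1805.03579.
- Anari, N., Charikar, M., Shiragur, K., and Sidford, A. (2020). The Bethe and Sinkhorn permanents of low rank matrices and implications for profile maximum likelihood. arXiv:2004.02425.
- Angelopoulos, A., Bates, S., Fannjiang, C., Jordan, M., and Zrnic, T. (2023). Prediction-powered inference. *Science*, 382.
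- Barber, R. F. (2024). Hoeffding and Bernstein inequalities for weighted sums of exchangeable random variables. arXiv:2404.06457.
- Berger, T. (1971). *Rate Distortion Theory*. Prentice-Hall.
- Brègman, L. M. (1973). Some properties of nonnegative matrices and their permanents. *Soviet Math. Dokl.*, 14.
- Csiszár, I. and Körner, J. (1981). *Information Theory: Coding Theorems for Discrete Memoryless Systems*. Academic Press.
- Dembo, A. and Kontoyiannis, I. (2002). Source coding, large deviations, and approximate pattern matching. *IEEE Trans. Inf. Theory*, 48.
- Egami, N. and Shin, S. (2026). Debiased inference for AI-generated data without gold-standard labels. arXiv:2608.18294.
- Ghosal, S. and van der Vaart, A. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.*, 29.
- Glass, G. V. and Collins, J. R. (1970). Geometric proof of the restriction on the possible values of $r_{xy}$ when $r_{xz}$ and $r_{yz}$ are fixed. *Educ. Psychol. Meas.*, 30.
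- Han, Y. and Niles-Weed, J. (2026a). Approximate independence of permutation mixtures. *Ann. Statist.*, 54.
- Han, Y. and Niles-Weed, J. (2026b). Elementary symmetric polynomial inequalities for centered vectors and matrices. arXiv:2607.23836.
- Kontoyiannis, I. and Zhang, J. (2002). Arbitrary source models and Bayesian codebooks in rate-distortion theory. *IEEE Trans. Inf. Theory*, 48.
- Lee, S. and Kim, I. (2026). A sharper Hoeffding bound for weighted sums of exchangeable random variables. arXiv:2608.04900.
- Leung, C.-K. and Lam, K. (1975). A note on the geometric representation of the correlation coefficients. *Amer. Statist.*, 29.
- Liang, Y. and Han, Y. (2025). Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584.
- Mahmood, A. and Wagner, A. B. (2022). Minimax rate-distortion. arXiv:2202.04481.
- Soules, G. W. (2003). New permanental upper bounds for nonnegative matrices. *Linear Multilinear Algebra*, 51.
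- van Beek, P. (1972). An application of Fourier methods to the problem of sharpening the Berry–Esseen inequality. *Z. Wahrsch. Verw. Gebiete*, 23.
- Whitehill, J. and Ramakrishnan, A. (2019). Automatic classifiers as scientific instruments: One step further away from ground-truth. *ICML*, PMLR 97:6757–6765. arXiv:1812.08255.
- Xin, X., Hooker, G., and Huang, F. (2026). How proxy race distorts regression-based fairness audits. arXiv:2603.17106.
- Zhang, Z., Yang, E.-H., and Wei, V. K. (1997). The redundancy of source coding with a fidelity criterion, Part I: Known statistics. *IEEE Trans. Inf. Theory*, 43.
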